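\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cW}{{\mathcal{W}}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bldf}{{\boldsymbol f}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\qed}{\hspace*{\fill}$\square$\smallskip}

\begin{document}
\title{Size and Accuracy of Polytope Representations for Linear-Programming Decoding of Non-Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
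\maketitle

\begin{abstract}
Earlier work showed that a parity check of length $d$ over a ring with $q$ elements can be represented, for linear-programming decoding, by $(d-2)q^2$ inequalities. In this paper we determine how far this number can be reduced, for rings of fixed prime characteristic, when the minimum cost need only be found to within a factor $\rho$. We assume that $d$ and $\log q$ exceed a constant multiple of $\rho$, and consider nonnegative costs which are subadditive in all positions but one. We give a polytope with $O(dq^2 2^{-\Omega(\rho)})$ inequalities which achieves the factor $\rho$, and we prove that every polytope which does so needs $dq^2 2^{-O(\rho)}/\log^2 q$ inequalities. It follows that, in fixed prime characteristic, the cascaded polytope is within a factor $O(\log^2 q)$ of the smallest exact representation, for every $d\ge3$. The same holds for the decoding polytope of every row-regular parity-check matrix with invertible non-zero entries, bounded column weights and no four-cycles.
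\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was introduced for binary codes in~\cite{Feldman}, and was carried over to codes over rings in~\cite{FSBG}. For a code with $m$ checks of length $d$ over a ring with $q$ elements, Skachek, Flanagan, Byrne and Greferath~\cite{SFBG} proved that the decoding polytope has an equivalent representation of size $O(mq\cdot d^q)$. Following~\cite{Chertkov} and~\cite{Yang}, they also gave a cascaded representation with $m(d-2)q^2$ inequalities. Trellis representations, as used in~\cite{PVF}, have the same order of size, and we know of no exact representation of a single check of smaller order. In~\cite{HY}, \cite{LD} and~\cite{RH}, a check over an extension field was relaxed to a collection of checks over the prime field. We are not aware of a published lower bound for a single check beyond the dimension of its polytope, which is at most $d(q-1)$.

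We extend the results of~\cite{SFBG} from exact representations to a tradeoff between size and accuracy, and we prove a converse. Let the ring have prime characteristic $p$, and let $q=p^\nu$. In Section~\ref{sec:new} we define, for $1\le h\le\nu$, a polytope for one check with at most $3dq^2p^{1-h}$ inequalities. It finds the minimum cost to within a factor $O(p^2h)$, for nonnegative costs which are subadditive in all positions but one. In Section~\ref{sec:lower} we show that any LP which achieves a factor $\rho$ for these costs has at least
\[
p^{-C\rho}\, dq^2/\nu^2
\]
inequalities, provided that $d,\nu\ge C\rho$. Here $C$ is an absolute constant. Thus, for fixed $p$, even a constant-factor approximation needs nearly $q^2$ inequalities per symbol, however long the check is. Section~\ref{sec:cascade} gives the consequences for exact representations and for entire codes. The lower bounds are useful when $\nu$ is large, as for large fields of characteristic two. They give nothing new for prime fields.

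\section{Linear-programming Decoding}

Throughout, $\rrr$ is a finite ring of prime characteristic $p$ with $q=p^\nu$ elements; every finite field is of this kind. Its additive group $G$ is a vector space over $\ff_p$, with dual space $G^*$. Subspaces and linear maps are always taken over $\ff_p$.

The decoder represents the $i$-th symbol by a probability vector $\bldf_i=(f_i^{(\alpha)})_{\alpha\in G}$. We keep the coordinate $f_i^{(0)}$, which is eliminated in~\cite{SFBG}. Let $\cP_d=\cP_d(G)$ be the set of all $\bldf=(\bldf_1\,|\cdots|\,\bldf_d)$ which are the marginals of a random word $b\in G^d$ with $b_1+\cdots+b_d=0$. Up to a relabelling of symbols, this is the polytope of any check with $d$ invertible coefficients. For a parity-check matrix $\cH$, the decoder of~\cite{FSBG} minimizes over the set $\bar\cQ$ of all $\bldf$ whose restriction to each check lies in the polytope of that check.

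A \emph{representation} of a polyhedron is a system of linear equations and inequalities, in any number of real variables, whose solution set is mapped onto the polyhedron by an affine map. Its \emph{size} is the number of inequalities. The least size of a representation of $\cP$ is denoted by $\xc(\cP)$. It does not increase when equations are added or an affine image is taken.

Two checks can be glued. Take $\bldf\in\cP_d$ and $\bldf'\in\cP_{d'}$, impose $f_d^{(\alpha)}=f_1'^{(-\alpha)}$ for all $\alpha$, and delete these two positions. The resulting set is $\cP_{d+d'-2}$. Indeed, the two random words may be coupled so that $b_d=-b'_1$, and conversely a zero-sum word may be split by inserting a partial sum and its negative. Since $\cP_3$ has $q^2$ vertices, repeated gluing gives the cascaded representation of~\cite{SFBG}:
\begin{equation}
\xc(\cP_d(G))\le(d-2)\,|G|^2\qquad(d\ge3)\;.
\label{eq:cascade}
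\end{equation}

A \emph{cost} is a tuple $\lambda$ of functions $\lambda_i:G\to[0,\infty)$. Negative log-likelihoods have this form once the smallest value in each position has been subtracted. The cost of $\bldf$ is $\sum_{i,\alpha}\lambda_i(\alpha)f_i^{(\alpha)}$, and its minimum over $\cP_d$ is denoted by $\opt(\lambda)$. A \emph{weight} on a group is a function $\pi\ge0$ with $\pi(0)=0$ and $\pi(x+x')\le\pi(x)+\pi(x')$.

\begin{definition}
A cost is \emph{admissible} if, for all positions $i$ except at most one, $\lambda_i(\alpha)=\pi_i(\alpha-y_i)$ for some weight $\pi_i$ and some $y_i\in G$. A polyhedron containing $\cP_d$ is a \emph{$\rho$-relaxation} if, for every admissible $\lambda$, each of its points has cost at least $\opt(\lambda)/\rho$.
\end{definition}

A lower bound for $\rho$-relaxations applies in particular to relaxations which achieve the factor $\rho$ for all costs.

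\section{New LP Description}
\label{sec:new}

Let $d\ge3$, and fix a subspace $G_0\subseteq G$ of dimension $h$, where $1\le h\le\nu$. For a hyperplane $Z$ of $G_0$, let $\bldf/Z$ be obtained by summing each $\bldf_i$ over the cosets of $Z$. We define
\[
\cT_h=\{\bldf\ge0\;:\;\bldf/Z\in\cP_d(G/Z)\mbox{ for all such }Z\}\;.
\]
Then $\cT_1=\cP_d$. At the other end, $\cT_\nu$ for $p=2$ is the relaxation of~\cite{HY} and~\cite{LD}.

There are at most $2p^{h-1}$ hyperplanes, and $|G/Z|=qp^{1-h}$. By~(\ref{eq:cascade}),
\begin{equation}
\xc(\cT_h)\le dq+2dq^2p^{1-h}\le3dq^2p^{1-h}\;.
\label{eq:size}
\end{equation}

\begin{theorem}
The polytope $\cT_h$ is a $\rho$-relaxation of $\cP_d$ with $\rho=4p(p-1)h+6$.
\label{thm:upper}
\end{theorem}

\emph{Proof:} Clearly $\cP_d\subseteq\cT_h$. Take an admissible cost, and assume by symmetry that $d$ is the unrestricted position. The function
\[
\phi(x)=\min\Big\{\sum_{i<d}\pi_i(\delta_i)\;:\;\sum_{i<d}\delta_i=x\Big\}
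\]
is a weight. With $\sigma(\alpha)=-\alpha-\sum_{i<d}y_i$, we have
\[
\opt(\lambda)=\min_\alpha\,[\lambda_d(\alpha)+\phi(\sigma(\alpha))]\;.
\]

Let $\bldf\in\cT_h$ have cost $t$. Put $Y=\{x:\phi(x)\le4t\}$, and let $G_1$ be the span of $(Y-Y)\cap G_0$. Since $\phi(-x)\le(p-1)\phi(x)$, we have $\phi\le4pt$ on $Y-Y$. Hence $\phi\le4p(p-1)ht$ on $G_1$.

Fix a hyperplane $Z$. Take a random zero-sum word over $G/Z$ with marginals $\bldf/Z$, and lift its $i$-th symbol according to $\bldf_i$ conditioned on the coset. This gives a random word $b$ with marginals $\bldf$ and with $\sum_i b_i\in Z$. With probability at least $3/4$, its first $d-1$ symbols cost at most $4t$. Therefore, if $\alpha$ has law $\bldf_d$, then
\begin{equation}
\Pr[\sigma(\alpha)\notin Y+Z]\le1/4\;.
\label{eq:markov}
\end{equation}
The same bound follows for $Z=G_0$.

Now let $Z$ be the kernel of a uniformly random functional on $G_0$ which vanishes on $G_1$. If $x\notin Y+G_1$, then $(x-Y)\cap G_0$ is empty or lies in a single non-zero coset of $G_1$. So $x\notin Y+Z$ with probability at least $1/2$. Averaging~(\ref{eq:markov}) over $Z$ shows that $\sigma(\alpha)\in Y+G_1$ with probability at least $1/2$. Some such $\alpha$ has $\lambda_d(\alpha)\le2t$, and thus $\opt(\lambda)\le2t+4t+4p(p-1)ht$. \qed

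This guarantee concerns the cost for one check. It is not a statement about the word error rate of a code.

\section{Lower Bound for LP Descriptions}
\label{sec:lower}

The argument starts from the factorization of Yannakakis~\cite{Yann}, in the approximate form of~\cite{BFPS}, and compares the measures of a rectangle under several distributions, as in~\cite{Razborov}. The weight below follows the use by Khot and Naor~\cite{KN} of good codes to obtain metrics which are far from $\ell_1$.

We write $\mu$ for the uniform probability measure on a finite set. Expectations and $L^2$ norms $\|\cdot\|$ refer to $\mu$. Given $\rho\ge1$, set
\[
D=\lceil20\rho\rceil,\quad k=50D,\quad K=\ff_p^k,\quad Q=p^k,
\]
and also $\ell=2kp^{14}$ and $N=d-1$.

There are subspaces $H_1,\ldots,H_\ell$ of $K$, each of dimension at most $18$, with the following property:
\begin{enumerate}
\item[(H)] every non-zero functional on $K$ vanishes on fewer than $k$ of the $H_s$.
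\end{enumerate}
To see this, let each $H_s$ be spanned by $18$ independent uniform vectors. A given non-zero functional violates (H) with probability at most $\binom{\ell}{k}p^{-18k}\le(2ep^{-4})^k\le p^{-k}$, and there are fewer than $p^k$ such functionals.

For $x\in K$, let $\pi(x)$ be the least number of the $H_s$ whose sum contains $x$, truncated at $D$. This is a weight, and $\pi\le1$ on each $H_s$. The number of $x$ with $\pi(x)<D$ is at most $\binom{\ell}{D}p^{18D}\le(100e\,p^{32})^D\le p^{41D}\le Q/D$. Hence
\begin{equation}
\E\,\pi\ge D-1\;.
\label{eq:mean}
\end{equation}

An \emph{instance} is a pair $\xi=(L,y)$, where $L:G\to K$ is a linear surjection and $y\in K^N$. Linear maps act on words symbol by symbol. For a real function $g$ on $G^N$, let $\E_ig$ be its average over the $i$-th symbol. For a subspace $H\subseteq K$, put
\[
\langle g\rangle_{\xi,H}=\E\,[\,g(b)\mid Lb-y\in H^N\,]\;,
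\]
and define the positive linear functional
\[
\cA_\xi(g)=\sum_{i=1}^N\langle\E_ig\rangle_{\xi,\{0\}}+\frac2\ell\sum_{s=1}^\ell\langle g\rangle_{\xi,H_s}\;.
\]
The first sum evaluates $g$ at words for which the error $Lb-y$ has at most one non-zero symbol. The second evaluates it at words whose errors are all cheap. The next proposition says that these two kinds of words together detect every large rectangle.

\begin{proposition}
There is an absolute constant $C_1\ge2$ with the following property. Let $q\ge2Q$ and $\tau=Q^{C_1}/q^2$. If $U\subseteq G^N$ and a set $V$ of instances satisfy $\mu(U)\mu(V)\ge\tau$, then
\[
\E_\xi\big[1_V(\xi)\,\cA_\xi(1_U)\big]\ge(1-1/D)\,\mu(U)\mu(V)\;.
\]
\label{prop:rect}
\end{proposition}

We postpone its proof to the end of the section, and first deduce the main result.

\begin{theorem}
There is an absolute constant $C$ such that, if $\rho\ge1$, $\nu\ge C\rho$ and $d\ge C\rho$, then every representation of a $\rho$-relaxation of $\cP_d$ has size at least
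\[
p^{-C\rho}\,dq^2/\nu^2\;.
\]
\label{thm:main}
\end{theorem}

\emph{Proof:} For large $C$ we have $N\ge D$ and $q\ge Q^{C_1}$, so $q^{-2}\le\tau\le1$. Let the representation have $R$ inequalities. We may assume that $R+1\le Nq^2$.

\emph{1) Factorization.} To an instance $\xi$ assign the admissible cost
\begin{align*}
\lambda_i(\alpha)&=\pi(L\alpha-y_i)\qquad(i\le N)\;,\\
\lambda_d(\alpha)&=D-\pi(-L\alpha-y_1-\cdots-y_N)\;.
\end{align*}
Identify $b\in G^N$ with its completion to a zero-sum word, and write $\delta=Lb-y$. The cost of $b$ is $\sum_i\pi(\delta_i)+D-\pi(\sum_i\delta_i)$, so $\opt(\lambda)=D$. Put
\[
S(b,\xi)=\sum_i\pi(\delta_i)-\pi\Big(\sum_i\delta_i\Big)+D-D/\rho\;.
\]
For each $b$ choose a solution of the system which is mapped to it. Let $u_r(b)$ be the slack of the $r$-th inequality at this solution, and let $u_0=1$. The cost is at least $D/\rho$ on all solutions. By the affine form of Farkas' lemma, there are numbers $v_r(\xi)\ge0$ with
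\begin{equation}
S(b,\xi)=\sum_{r=0}^R u_r(b)v_r(\xi)\;.
\label{eq:factor}
\end{equation}

Let $|\delta|$ be the Hamming weight of $\delta$. Then
\begin{equation}
S\le D(|\delta|+1)\le2ND\;,\qquad\E S\ge N(D-2)\;,
\label{eq:S}
\end{equation}
where the last bound follows from~(\ref{eq:mean}) and $N\ge D$. Moreover, $S=D-D/\rho$ if $|\delta|\le1$, and $S\le N+D\le2N$ if $\delta\in H_s^N$. Hence
\begin{equation}
\cA_\xi(S(\cdot,\xi))\le N(D-D/\rho)+4N\le N(D-16)\;.
\label{eq:AS}
\end{equation}

\emph{2) Rare terms carry a large sum.} Call the $r$-th term \emph{rare} at $(b,\xi)$ if
\[
\mu\{u_r\ge u_r(b)\}\cdot\mu\{v_r\ge v_r(\xi)\}<\tau\;.
\]
For uniform $(b,\xi)$ the two factors are independent, and each is at most $x$ with probability at most $x$. So a given term is rare with probability at most
\begin{equation}
\tau(1+\ln(1/\tau))\le3\tau\ln q\;.
\label{eq:rare}
\end{equation}

Let $S'$ be the sum of the terms which are not rare. The function $u_rv_r$ is the integral, over $x,x'>0$, of the indicator of the rectangle $\{u_r\ge x\}\times\{v_r\ge x'\}$. If the term is not rare at $(b,\xi)$, then each of these rectangles which contains $(b,\xi)$ has measure at least $\tau$. Apply Proposition~\ref{prop:rect} to the rectangles of measure at least $\tau$, integrate, and sum over $r$. This gives
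\[
(1-1/D)\,\E S'\le\E_\xi\,\cA_\xi(S(\cdot,\xi))\;.
\]
Since $\E S'\le2ND$, it follows from~(\ref{eq:AS}) that $\E S'\le N(D-14)$. By~(\ref{eq:S}),
\begin{equation}
\E(S-S')\ge12N\;.
\label{eq:raremass}
\end{equation}

\emph{3) Few terms carry a small sum.} Let $n_0=\lfloor N/(D^2\ln q)\rfloor$. We claim that, with probability at least $1-1/(2D)$, every set of at most $n_0$ terms of~(\ref{eq:factor}) has sum less than $8N$. This is trivial for $n_0=0$, so let $n_0\ge1$.

McDiarmid's inequality~\cite{McD} states that a function on $K^N$ which is $1$-Lipschitz for the Hamming distance exceeds its mean by at least $x$ with probability at most $e^{-2x^2/N}$. Apply it to the distance from a set, and to the negative of this distance. It follows that two sets at distance at least $x$ have measures whose product is at most $e^{-x^2/N}$.

Fix $L$ and a set $A$ of at most $n_0$ terms, with sum $S_A(b,y)$. The functions $S_A(b,\cdot)$ on $K^N$ lie in a real space of dimension at most $n_0$, and have maximum norm at most $2ND$. By comparison of volumes, a maximal family of them with pairwise distances greater than $2N$ has at most $(2D+1)^{n_0}$ members. So $G^N$ splits into at most this many classes, such that two functions from one class differ by at most $4N$ everywhere.

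For a class $X$, let $Y$ be the set of $y$ such that $S_A(b,y)\ge8N$ for some $b\in X$. Then $S\ge S_A\ge4N$ on all of $X\times Y$. By~(\ref{eq:S}), the distance between $LX$ and $Y$ is at least $4N/D-1\ge3N/D$. Thus
\[
\mu(X)\mu(Y)\le\mu(LX)\mu(Y)\le e^{-9N/D^2}\;.
\]
There are at most $(eNq^2/n_0)^{n_0}$ sets $A$. Also
\[
(2D+1)\,eNq^2/n_0\le2e(2D+1)D^2q^2\ln q\le q^4\;.
\]
The probability of failure is therefore at most
\[
q^{4n_0}e^{-9N/D^2}\le e^{-5N/D^2}\le q^{-5}\le1/(2D)\;,
\]
which proves the claim.

\emph{4) Conclusion.} Suppose that, with probability at least $1-1/(2D)$, at most $n_0$ terms are rare. Then part~3 gives $\E(S-S')\le8N+2ND\cdot(1/D)=10N$, contrary to~(\ref{eq:raremass}). So the expected number of rare terms exceeds $(n_0+1)/(2D)$. By~(\ref{eq:rare}),
\[
R+1>\frac{Nq^2}{6D^3Q^{C_1}\ln^2q}\;.
\]
Since $D\le21\rho$, $Q=p^{50D}$ and $\ln q=\nu\ln p$, the theorem follows for large $C$. \qed

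Combine this with Theorem~\ref{thm:upper} and~(\ref{eq:size}). For fixed $p$ and large $\nu$, the least size of a $\rho$-relaxation is
\[
dq^2\cdot2^{-\Theta(\rho)}
\]
whenever $\log\nu\le\rho\le\nu/C$ and $d\ge C\rho$.

\subsection*{Proof of Proposition~\ref{prop:rect}}

We split $U$ into a structured part, which is detected by the first sum in $\cA_\xi$, and a pseudorandom part, which is detected by the second. Splittings of rectangles in this spirit appear in~\cite{GLMWZ} and~\cite{KMR}. Fourier coefficients are grouped by rank, as in~\cite{EKL}.

We write $x\lesssim x'$ if $x\le Q^{O(1)}x'$, with an absolute constant in the exponent which does not depend on $C_1$. Note that $p,D,\ell\le Q$. Put
\[
a=\mu(U)\;,\qquad\kappa=1/(aq^2)\;.
\]
Then $a\ge q^{-2}$ and $q^{-2}\le\kappa\le1$. We shall show that
\begin{equation}
\cA_\xi(1_U)\ge\Big(1-\frac1{2D}\Big)a
\label{eq:goal}
\end{equation}
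outside a set of instances of measure $\lesssim\kappa$. Since $\mu(V)\ge Q^{C_1}\kappa$, this set has measure at most $\mu(V)/(2D)$ when $C_1$ is large, and the proposition follows.

\subsubsection*{Removal of one structured piece}

For $\chi\in G^*\setminus\{0\}$ and $x\in\ff_p^N$, let $g_\chi(x)=\E[g(b)\mid\chi b=x]$. Choose one non-zero functional from each line of $G^*$, and let $\E_\chi$ be the average over these. There are at least $q/p$ of them. For $U'\subseteq U$, define
\[
\Delta(U')=\E_\chi\E_x\big|(1_{U'})_\chi(x)-\mu(U')\big|\le2a\;.
\]

\begin{lemma}
Let $q^{-1/4}\le\gamma\le1$, $U'\subseteq U$ and $\Delta(U')>2\gamma a$. Then there are disjoint sets $B_1,\ldots,B_N\subseteq U'$, of total measure at least $\gamma a/2$, such that
\[
\Big\|\sum_i\E_i1_{B_i}\Big\|^2\lesssim\frac{a}{q\gamma^2}\;.
\]
\label{lem:peel}
\end{lemma}

\emph{Proof:} Let $F_\chi$ be the sign of $(1_{U'})_\chi-\mu(U')$, minus the mean of this sign. Put $F(b)=\E_\chi F_\chi(\chi b)$. Then $\E F=0$, $F\le2$ and $\E[1_{U'}F]=\Delta(U')$. Hence the set $B=U'\cap\{F\ge\gamma\}$ has measure at least $\gamma a/2$.

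Reveal $b_1,\ldots,b_N$ in order. Let $X_{\chi,i}$ and $X_i=\E_\chi X_{\chi,i}$ be the martingale differences of $F_\chi(\chi b)$ and of $F$. Their conditional variances $\sigma_{\chi,i}^2=\E_iX_{\chi,i}^2$ and $\sigma_i^2=\E_iX_i^2$ depend only on $b_1,\ldots,b_{i-1}$. For distinct chosen functionals, $\chi b_i$ and $\chi'b_i$ are independent, so $\E_i[X_{\chi,i}X_{\chi',i}]=0$. With $Y_\chi=\sum_i\sigma_{\chi,i}^2$, we obtain
\[
\sum_i\sigma_i^2\le\frac pq\,\E_\chi Y_\chi\;.
\]

The values of $F_\chi$ lie in an interval of length $2$. So, given $b_1,\ldots,b_{i-1}$, the expectation of $\sum_{i'\ge i}\sigma_{\chi,i'}^2$ is at most $1$. In the inequality
\[
Y_\chi^n\le n!\sum_{i_1\le\cdots\le i_n}\sigma_{\chi,i_1}^2\cdots\sigma_{\chi,i_n}^2\;,
\]
take expectations and sum out the last index repeatedly. This gives the standard energy estimate $\E Y_\chi^n\le n!$, and hence $\E e^{Y_\chi/2}\le2$.

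The variable $Y_\chi$ is a function of $\chi b$. These variables are therefore independent when $\chi$ runs over a basis of $G^*$. Jensen's inequality, applied to a uniformly random basis of chosen functionals, yields $\E\exp(\frac\nu2\E_\chi Y_\chi)\le2^\nu\le q$. Consequently, with $\beta=8p(\ln p)/q$,
\begin{equation}
\Pr\Big[\sum_i\sigma_i^2>\beta\Big]\le q^{-3}\;.
\label{eq:var}
\end{equation}

Next we use Freedman's exponential supermartingale~\cite{Freedman}. Put $\epsilon=\gamma/6$ and $X_i'=\min(X_i,\epsilon)$. For $z\ge0$ and $x\le\epsilon$ we have $e^{zx}\le1+zx+x^2e^{z\epsilon}/\epsilon^2$. As $\E_iX'_i\le0$ and $\E_iX_i'^2\le\sigma_i^2$, this gives
\[
\E\exp\Big(z\sum_iX'_i-\frac{e^{z\epsilon}}{\epsilon^2}\sum_i\sigma_i^2\Big)\le1\;.
\]
Choose $z$ with $e^{z\epsilon}=\epsilon^2/\beta$. Then
\begin{multline}
\Pr\Big[F\ge\gamma,\ \max_iX_i\le\epsilon,\ \sum_i\sigma_i^2\le\beta\Big]\\
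\le e\,(\beta/\epsilon^2)^6\lesssim q^{-3}\;.
\label{eq:freedman}
\end{multline}
If $\epsilon^2<\beta$, there is no such $z\ge0$, but then the first inequality is trivial.

Let $B_i$ consist of those $b\in B$ for which $\sum_{i'}\sigma_{i'}^2\le\beta$ and $i$ is the first index with $X_i>\epsilon$. Chebyshev's inequality in the $i$-th symbol gives
\[
\E_i1_{B_i}\le\frac{\sigma_i^2}{\epsilon^2}\cdot1\Big[\sum_{i'\le i}\sigma_{i'}^2\le\beta\Big]\;.
\]
Thus $\sum_i\E_i1_{B_i}\le\beta/\epsilon^2$ everywhere. This function has mean at most $a$, so its squared norm is at most $a\beta/\epsilon^2\lesssim a/(q\gamma^2)$.

By~(\ref{eq:var}) and~(\ref{eq:freedman}), the remaining part $B'$ of $B$ has measure $\lesssim q^{-3}\le a/q$. Add it to $B_1$. Since $\|\E_11_{B'}\|^2\le\mu(B')$, the bound is preserved. \qed

\subsubsection*{Decomposition of $U$}

Let $\gamma_t=2^{-t}$, and let $T\ge0$ be the largest integer with $\gamma_T^8\ge\kappa$. Then
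\[
\gamma_T\ge\max(\kappa,q^{-1/4})\;,\qquad\gamma_T^8\lesssim\kappa\;.
\]
Set $U_0=U$. For $t=1,\ldots,T$, start from $U_{t-1}$ and remove the sets given by Lemma~\ref{lem:peel}, with $\gamma=\gamma_t$, for as long as the lemma applies. This happens at most $2/\gamma_t$ times. Call the remainder $U_t$.

Let $w_t$ be the sum of the functions $\sum_i\E_i1_{B_i}$ over all removals up to and including stage $t$, with $w_0=0$. For $0\le t\le T$, the triangle inequality and the disjointness of the removed sets give
\begin{gather}
\Delta(U_t)\le2\gamma_ta\;,\qquad\|w_t\|^2\lesssim\gamma_t^{-4}a/q\;,
\label{eq:stage1}\\
\E w_t=a-\mu(U_t)\;,\qquad w_t\le\sum_i\E_i1_U\;.
\label{eq:stage2}
\end{gather}

\subsubsection*{Fourier expansion}

Let $\omega$ be a primitive complex $p$-th root of unity. Expand a real function on $G^N$ as $g(b)=\sum_M\hat g(M)\,\omega^{\sum_iM_ib_i}$, where $M\in(G^*)^N$. For a subspace $W\subseteq K^*$, put
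\[
g^W(\xi)=\sum_M\hat g(M_1L,\ldots,M_NL)\,\omega^{\sum_iM_iy_i}\;,
\]
where now $M$ runs over the tuples in $(K^*)^N$ whose entries span $W$. This number is real, and $g^{\{0\}}=\E g$. We need four facts.

\begin{enumerate}
\item[(i)] A character averages to zero over a coset of a subgroup unless it is trivial on that subgroup. So, if $H^\perp\subseteq K^*$ is the annihilator of $H$, then
\[
\langle g\rangle_{\xi,H}=\sum_{W\subseteq H^\perp}g^W(\xi)\;.
\]
\item[(ii)] If $W$ is spanned by $\varphi\ne0$, then $g^W(\xi)=g_{\varphi L}(\varphi y)-\E g$. Hence $\E_\xi|(1_{U'})^W|=\Delta(U')$.
\item[(iii)] If every member of a family $\cW$ of subspaces has dimension at least $n$, then
\[
\E_\xi\Big(\sum_{W\in\cW}g^W\Big)^2\le(Q/q)^n\|g\|^2\;.
\]
This follows from Parseval's identity in $y$. Indeed, $K^*L$ is a uniformly random $k$-dimensional subspace of $G^*$, and it contains $n$ given independent functionals with probability at most $(Q/q)^n$.
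\item[(iv)] The value $g^W(\xi)$ depends only on the pairs $(\varphi L,\varphi y)$ with $\varphi\in W$. For subspaces whose sum is direct, the joint law of these data is at most twice the product of their separate laws. Indeed, choose a basis of each subspace. The joint law is the product law conditioned on the linear independence of all the resulting functionals $\varphi L$, and this event has probability at least $1-Q/q\ge1/2$.
\end{enumerate}

\subsubsection*{The exceptional instances}

There are at most $Q^2$ subspaces of $K^*$ of dimension one or two. Call such a subspace $W$ \emph{heavy} for $g$, at the instance $\xi$, if
\[
|g^W(\xi)|>a/(8DQ^2)\;.
\]
A given $W$ is heavy for $1_{U_t}$ with probability $\lesssim\gamma_t$. In dimension one this follows from (ii) and~(\ref{eq:stage1}). In dimension two, (iii) gives the bound $\lesssim\kappa\le\gamma_t$. Similarly, by (iii) and~(\ref{eq:stage1}), a given $W$ is heavy for $w_t$ with probability $\lesssim\gamma_t^{-4}\kappa$.

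Call stage $t$ \emph{crowded} if there are eight subspaces, all heavy for $1_{U_t}$, whose sum is direct. We discard three kinds of instances.

First, we discard those at which stage $T$ is crowded. By (iv) and a union bound, their measure is $\lesssim\gamma_T^8\lesssim\kappa$.

Second, we discard those at which, for some $t\ge1$, stage $t-1$ is crowded and some $W$ is heavy for $w_t$. Let $W_1,\ldots,W_8$ be the eight subspaces. The dimension of $W\cap(W_1+\cdots+W_n)$ increases for at most two values of $n$. For every other $n$, the subspace $W_n$ meets $W+W_1+\cdots+W_{n-1}$ trivially. So $W$ and six of the $W_n$ have a direct sum. By (iv), the measure discarded is
\[
\lesssim\sum_{t=1}^T\gamma_t^{-4}\kappa\cdot\gamma_{t-1}^6\lesssim\kappa\;.
\]

Third, we discard those at which, for some $t$ and $s$, one of the sums
\[
\sum_{\dim W\ge3}w_t^W\;,\qquad\sum_{W\subseteq H_s^\perp,\ \dim W\ge3}(1_{U_t})^W
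\]
exceeds $a/(8D)$ in absolute value. Both $w_t$ and $1_{U_t}$ have squared norm $\lesssim a$, since $\gamma_t^{-4}\le q$. By (iii), each of these events has probability $\lesssim\kappa/q$. As $T+1\le q$, their union has measure $\lesssim\kappa$.

\subsubsection*{The remaining instances}

Fix an instance which has not been discarded, and let $t$ be the first stage which is not crowded. No subspace is heavy for $w_t$; for $t=0$ this holds because $w_0=0$. By (i) and~(\ref{eq:stage2}),
\begin{equation}
\sum_i\langle\E_i1_U\rangle_{\xi,\{0\}}\ge\langle w_t\rangle_{\xi,\{0\}}\ge a-\mu(U_t)-\frac a{4D}\;.
\label{eq:first}
\end{equation}

Take a maximal family of subspaces, heavy for $1_{U_t}$, whose sum $W_0$ is direct. Then $\dim W_0\le14$, and every subspace which is heavy for $1_{U_t}$ meets $W_0$ non-trivially. By (H), at most $kp^{14}=\ell/2$ indices $s$ have $H_s^\perp\cap W_0\ne\{0\}$. For each of the other indices, $H_s^\perp$ contains no such subspace, and (i) gives
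\[
\langle1_U\rangle_{\xi,H_s}\ge\langle1_{U_t}\rangle_{\xi,H_s}\ge\mu(U_t)-\frac a{4D}\;.
\]
All these averages are nonnegative. So the second part of $\cA_\xi(1_U)$ is at least $\mu(U_t)-a/(4D)$. Adding~(\ref{eq:first}) proves~(\ref{eq:goal}), and with it the proposition. \qed

\section{Cascaded Polytope Representation}
\label{sec:cascade}

We now return to exact representations. Below, $C$ is the constant of Theorem~\ref{thm:main}.

\begin{theorem}
For every $q=p^\nu$ and every $d\ge3$,
\[
\frac{(d-2)q^2}{p^{2C}\nu^2}\le\xc(\cP_d)\le(d-2)q^2\;.
\]
\label{thm:exact}
\end{theorem}

\emph{Proof:} The upper bound is~(\ref{eq:cascade}). Gluing $n$ copies of $\cP_d$ gives $\xc(\cP_{n(d-2)+2})\le n\xc(\cP_d)$. If $\nu\ge C$, apply Theorem~\ref{thm:main} with $\rho=1$ to the left side, for some $n\ge C$. If $\nu<C$, the claimed bound is less than $d-2$, while $\xc(\cP_d)\ge\dim\cP_d\ge d-1$. \qed

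Sharing auxiliary variables between the checks of a low-density code gives no substantial further saving.

\begin{theorem}
Let $\cH$ be a matrix over $\rrr$ with $m$ rows, whose non-zero entries are invertible. Assume that every row has weight $d\ge3$, that every column has weight between $1$ and $c$, and that the supports of any two rows share at most one position. Then
\[
\frac{m(d-2)q^2}{36c^2p^{2C}\nu^2}\le\xc(\bar\cQ)\le m(d-2)q^2\;.
\]
\end{theorem}

\emph{Proof:} The upper bound follows from~(\ref{eq:cascade}). For the lower bound, put $\zeta=1/(18c)$ and mark each row independently with probability $\zeta/c$. A position of row $j$ is \emph{occupied} if it lies in a marked row other than $j$. For fixed $j$ these $d$ events are independent, and each has probability at most $\zeta$. Let $d'_j$ be the number of unoccupied positions of row $j$, and call the row \emph{bad} if $d'_j<2$. We \emph{keep} a marked row if no row which meets it, itself included, is bad.

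Suppose that row $j$ is marked. Each of the at most $cd$ rows which meet it is then bad with probability at most $(d-1)\zeta^{d-2}$. So row $j$ fails to be kept with probability at most $cd(d-1)\zeta^{d-2}\le6c\zeta=1/3$. The expected number of its occupied positions is at most $d\zeta\le(d-2)/6$. Its conditional expected contribution to
\[
n'=\sum_{j\ \mathrm{kept}}(d'_j-2)
\]
is therefore at least $(d-2)/2$. Fix a marking with $n'\ge m(d-2)/(36c^2)$.

Now add equations to $\bar\cQ$. Assign the symbol $0$ to the occupied positions of the kept rows. Assign the uniform distribution to all positions which lie in no kept row.

Every row which is not kept has at least two uniform positions. If the row is bad, all its positions are uniform, and otherwise its unoccupied positions are. The constraint of such a row holds automatically: sample all but one of its symbols independently, omitting a uniform one, and solve the check for that symbol. The solution is uniform because of the other uniform position.

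The resulting section of $\bar\cQ$ is thus, up to relabelling, the product of the polytopes $\cP_{d'_j}$ over the kept rows. Gluing the factors gives $\xc(\bar\cQ)\ge\xc(\cP_{n'+2})$, and Theorem~\ref{thm:exact} applies. \qed

We have not tried to make the constants small. It remains open whether the factor $\nu^2$ can be removed, and whether an analogue of Theorem~\ref{thm:main} holds over large prime fields.

\end{document}
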